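# The cost of decoding a syndrome first: function computation with the same compression matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CDMA computation scheme of Mohammadi, Gohari and Aghaeinia, $L$ cell-phones multiply their binary observations by the same binary matrix, and the receiver decodes a set of parities (a syndrome) that determines the desired function. The best compression rate of such schemes is known. We ask how much lower the rate of a common matrix can be when the receiver is unrestricted. Fix $0<\mu<1$, and consider all memoryless sources and functions for which syndrome decoding needs rate at least $\mu$. We show that the lowest rate of a common matrix over this class is $\Theta(1/\log L)$ as $L\to\infty$, with constants that are $\mu^{1+o(1)}$ as $\mu\to0$. The gain occurs already for a source with full support and a linear function. The converse applies to every source, function and common matrix, and rests on the polynomial Freiman–Ruzsa theorem. We also give sources without full support for which a threshold function is computed from $O(1)$ bits per sample in total, although every syndrome that determines it has entropy $\Omega(\log L)$.

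## I. Introduction

Körner and Marton [2] showed that encoders can gain from using the same linear code when the receiver wants a parity of their sources. The usual way to carry this gain over to a non-linear function is to decode a linear function that determines it [3], [4]. Mohammadi, Gohari and Aghaeinia [1] do this over a CDMA system. Their signature matrix is a parity check matrix, their cell-phones all use one compression matrix, and their receiver recovers the syndrome of the observations. The compression rate that this requires, left undetermined in [1], was found by Lalitha, Prakash, Vinodh, Kumar and Pradhan [5], who also optimized the choice of the syndrome.

In these schemes a parity is either decoded completely or discarded. But the compressed version of a parity can be informative even when it cannot be decoded. This leads to a question that, to our knowledge, has not been asked: *if all cell-phones must use the same matrix, how much is lost by decoding a syndrome first?*

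We show that when the syndrome rate is at least a fixed $\mu\in(0,1)$, the worst-case loss for $L$ cell-phones is a factor $\Theta(\log L)$. In particular the rate of [5] is not optimal among common matrices, even for linear functions, and the lower bound of [1] can be improved by an unbounded factor with encoders of the same form. We also ask whether a receiver that computes a non-linear function must learn a syndrome along the way. For sources with full support it must, up to a vanishing fraction of symbols. For other sources it may be unable to decode any parity. Our converse concerns a common linear encoder, and says nothing about arbitrary encoders.

Section II explains the source of the gain informally, and Section III defines the model. Section IV treats an auxiliary problem about sums of independent sources. Section V states the main results and compares them with earlier work. Section VI gives an example, and Section VII contains the proofs.

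## II. Compression Matrix as a Pooling Design

Suppose that at each time the environment has a label $S$, drawn uniformly from a large set, and that the first cell-phone observes one binary digit of $S$. For each label $s$ there is a large group of cell-phones that observe the indicator of $S=s$ through independent binary symmetric channels with crossover probability $\beta$. The receiver wants only $O_1$, the observation of the first cell-phone. This bit is uniform, and every parity that involves another cell-phone is noisy. So no syndrome is very compressible.

Now arrange $w^2$ time instants in a square, as in array pooling for group testing. Let every cell-phone send its $w$ row sums and $w$ column sums modulo 2, which takes rate $2/w$. The labels in the square are very likely to be distinct. A majority vote within the group of $s$ then tells which row and which column contain $s$, if any. The receiver thus finds the labels, and with them $O_1$, without decoding the noise of any cell-phone.

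A sum of $w$ noise bits has bias $(1-2\beta)^w$, so the vote needs exponentially many cell-phones. This construction therefore stops at a rate of order $1/\log L$. Our converse shows that no other source or matrix does better in order.

## III. The Communication Model

Logarithms are to base 2, and $h$ is the binary entropy function. Table I lists the main notation.

**Table I: Notation**

| Variable | Description |
|---|---|
| $O=(O_1,\dots,O_L)$ | Binary observations, with distribution $p$ |
| $B$ | Common $n\times k$ matrix over $\mathbb F_2$, with columns $b_i$ |
| $W$, $WO$ | A linear space of parities, and their values on $O$ |
| $W^\perp$ | The vectors on which all parities in $W$ vanish |
| $R^{s.c.}(f)$ | Best rate of a common matrix |
| $R^{syn}(f)$ | Best rate of syndrome decoding |

Let $O[1],\dots,O[k]$ be i.i.d. copies of $O\in\mathbb F_2^L$, and let $\mathbf O$ be the $k\times L$ matrix with these rows. Each cell-phone multiplies its own column by $B$, so the receiver gets $B\mathbf O$. It must output $f(O[1]),\dots,f(O[k])$. We define $R^{s.c.}(f)$ as the infimum of $\limsup n/k$ over sequences of matrices and decoders with $k\to\infty$ and block error probability tending to zero.

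*Syndrome decoding.* We say that $W$ *determines* $f$ if $f(o)$ is a function of $Wo$ on the support of $p$. Put $\mathfrak R(0)=0$ and
$$
\mathfrak R(W)=\max_{W'\subsetneq W}\frac{H(WO\mid W'O)}{\dim W-\dim W'},\qquad 
R^{syn}(f)=\min_{W\text{ determines }f}\mathfrak R(W).
$$
By [5, Theorem 1], applied after discarding parities that vanish on the support, $\mathfrak R(W)$ is the least rate of a common matrix at which the parities in $W$ can be recovered from their own compressed versions. This is the quantity $R^{s.c.}_{SW}$ of [1]. Hence $R^{s.c.}(f)\le R^{syn}(f)\le1$.

*The CDMA system.* In [1] each encoded bit is multiplied by a binary signature of length $N$ and sent over a Gaussian MAC with noise variance $\sigma^2$. The rate is $k/(nN)$. Let $C_N^{s.c.}$ be the computational capacity when all encoders are the same $\mathbb F_2$-linear map. For $N\ge L$,
$$
\frac{c}{N\,R^{s.c.}(f)}\le C_N^{s.c.}\le\frac{1}{N\,R^{s.c.}(f)},\tag{1}
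$$
where $c>0$ is the capacity of the Gaussian channel with inputs $\{0,1\}$ and noise variance $\sigma^2$. The upper bound holds for every $N$, because the channel output can be simulated from the encoder outputs. For the lower bound, give each cell-phone its own chip and follow $B$ by a common capacity-achieving linear channel code.

## IV. Sums of Independent Sources

The converse needs a bound on how fast a sum of independent random vectors approaches the uniform distribution. The bound must be independent of the dimension, and must allow side information and unequal summands. It is Claim 4 below.

In this section a *source* is a pair $(X,J)$ of finitely valued random variables, where $X$ lies in an $m$-dimensional space $V$ over $\mathbb F_2$ and $J$ is side information. We denote the pair by $X$. A sum of independent sources carries the side information of all its summands. For a space $W\subseteq V^*$ of parities define
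$$
D_X(W)=\dim W-H(WX\mid J),\qquad D_X=D_X(V^*),
$$
$$
\delta(X)=\max_{W\ne0}\frac{D_X(W)}{\dim W},\qquad \mu(X)=1-\delta(X),
$$
with $\delta(X)=0$ if $m=0$. We use five elementary facts.

**(F1) Channels.** Let $a$ be uniform on $V$ and independent of the sources, and put $Y_X=(a+X,J)$. For independent $X,Z$, expanding the entropies gives
$$D_X(W)=I(Wa;Y_X),\qquad D_{X+Z}=I(Y_X;Y_Z).$$
Thus $D_X(W)$ is non-negative and non-decreasing in $W$. Also $D_{X+Z}(W)\le D_X(W)$. Surjective linear maps do not increase $\delta$. So, to bound $\delta(X+Z)$ from upper bounds on $\delta(X)$ and $\delta(Z)$, it suffices to bound $D_{X+Z}/m$ in every dimension.

**(F2) Repetition.** Take independent copies $(X_i,J_i)$ of $(X,J)$. Let $X^{[t]}$ be $X_1$ with side information $(J_i,X_1+X_i)_{i\le t}$. It corresponds to sending the same $a$ through $t$ independent copies of the channel. Hence $\delta(X)\le\delta(X^{[t]})$ and $D_{X^{[t]}}\le tD_X$. As in polar coding, write $X^+=X^{[2]}$ and $X^-=X_1+X_2$. Then $(X^{[t]})^+=X^{[2t]}$ up to relabeling the side information, and $D_{X^+}+D_{X^-}=2D_X$.

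**(F3) Restriction.** Fix a linear projection of $V$ onto $W^\perp$. Let $X|W$ be the projection of $X$, with side information $(J,WX)$. For $U\supseteq W$ we have $D_{X|W}(U/W)=D_X(U)-D_X(W)$, and restriction commutes with repetition. Given the side information, $H(X+Z)\ge H(WX)+H(X+Z\mid WX,WZ)$. Therefore
$$
D_{X+Z}\le D_X(W)+D_{(X|W)+(Z|W)}.\tag{2}
$$

**(F4) Choice of a restriction.** Given numbers $\gamma_t>0$ for finitely many $t$, there is a $W$ with
$$
\dim W\le D_X\sum_t t/\gamma_t,\qquad \delta\big((X|W)^{[t]}\big)\le\gamma_t\ \text{ for each }t.
$$
Indeed, let $W$ maximize $\sum_tD_{X^{[t]}}(W)/\gamma_t-\dim W$, and compare it with $0$ and with each $U\supseteq W$.

**(F5) Products.** Independent sources on $V_1$ and $V_2$ satisfy $\mu((X_1,X_2))\ge\min_i\mu(X_i)$. Given $W$, let $W_1=W\cap V_1^*$ and let $W_2$ be the projection of $W$ to $V_2^*$. Their dimensions add up to $\dim W$, and the chain rule gives $H(W(X_1,X_2))\ge H(W_1X_1)+H(W_2X_2)$ given the side information.

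We also use three results from additive combinatorics, stated for variables without side information. The Ruzsa distance is $d[X;Z]=H(X+Z)-\frac12H(X)-\frac12H(Z)$, computed with independent copies. It is non-negative and satisfies the triangle inequality.

**(E1)** *Polynomial Freiman–Ruzsa theorem* [6, Theorem 1.8]. For any $X,Z$ there is a variable $U$, uniform on a subspace, with $d[X;U],\,d[Z;U]\le6\,d[X;Z]$.

**(E2)** *Entropic Balog–Szemerédi–Gowers lemma* [6, Lemma A.2]. If $T_3=T_1+T_2$, the average over $T_3=t$ of $d[(T_1|T_3=t);(T_2|T_3=t)]$ is at most $3I(T_1;T_2)+2H(T_3)-H(T_1)-H(T_2)$.

**(E3)** *Cohen and Zakharov* [7]. For each $\epsilon>0$ there is a constant $\Lambda$ with the following property. For independent $X,Z$ there is a subspace $E$, with quotient map $\pi$, such that $\dim E\le\Lambda(H(X)+H(Z))$ and
$$H(\pi X+\pi Z)\ge H(\pi X)+H(\pi Z)-\epsilon(H(X)+H(Z)).$$

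Finally, if $A$ is a space of parities and $U$ is uniform on $A^\perp$, the definition gives
$$
d[T;U]=H(AT)+\tfrac12\big(m-H(T)-\dim A\big).\tag{3}
$$

**Claim 1.** *Let $(X,J)$ and $(Z,J')$ be independent, with $\mu(X),\mu(Z)\ge\mu$. Then $\mu(X+Z)\ge\mu+\frac1{15}\min(\mu,1-\mu)$. Moreover, for each $\epsilon>0$ there is a $\mu_0>0$, depending only on $\epsilon$, such that $\mu(X+Z)\ge(2-7\epsilon)\mu$ whenever $\mu\le\mu_0$.*

*Proof.* By (F1) it suffices to bound $H(X+Z\mid J,J')$, which we write as $(\mu+\theta)m$. Let $X_j,Z_{j'}$ be the conditioned variables. The average of $d[X_j;Z_{j'}]$ is at most $\theta m$.

As in [8, Corollary 5.5], fix $j'$ with $\mathbb E_j\,d[X_j;Z_{j'}]\le\theta m$. Applying (E1) to the best $j$ gives $U$ with $d[Z_{j'};U]\le6\theta m$. Hence $\mathbb E_j\,d[X_j;U]\le7\theta m$. By (3) and $H(X|J)\le(\mu+\theta)m$,
$$
7\theta m\ge\mu\dim A+\tfrac12\big((1-\mu-\theta)m-\dim A\big)\ge\tfrac m2\big(\min(\mu,1-\mu)-\theta\big).
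$$
The last step checks the endpoints $\dim A=0$ and $\dim A=m$. This proves the first statement.

For the second we may assume $H(X|J),H(Z|J')\le2\mu m$. Apply (E3) for each $(j,j')$ to get a subspace $E(j,j')$. Then
$$
\mathbb E\dim E(J,J')\le4\Lambda\mu m,\qquad H\big(X\bmod E(J,J')\mid X+Z,J,J'\big)\le4\epsilon\mu m .
$$
Let $J'_1,J'_2,\dots$ be fresh independent copies of $J'$, and put $E_u=\sum_{i\le u}E(J,J_i')$. From now on condition all entropies on $J$, $J'$ and these copies. The sequence $H(X\bmod E_u)$ is non-increasing and starts at no more than $2\mu m$. So for some $0\le u\le1/\epsilon$ its next decrement is at most $2\epsilon\mu m$. Letting $J'$ play the role of $J'_{u+1}$, we get $H(X\bmod E_u\mid X+Z)\le6\epsilon\mu m$.

Given $X+Z$, the variables $X\bmod E_u$ and $Z\bmod E_u$ determine each other. Hence
$$
H(X+Z)+6\epsilon\mu m\ge H(X+Z,\ Z\bmod E_u)\ge H(X)+H(Z\bmod E_u).
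$$
Since $E_u$ is independent of $(Z,J')$, the right side is at least $\mu m+\mu(m-4\Lambda\mu m/\epsilon)$. Take $\mu_0=\epsilon^2/(4\Lambda)$. ∎

Near the uniform distribution, Claim 1 reduces $\delta$ by a constant factor each time the number of summands is *doubled*. This would give a converse that is polynomial in $L$. The next two claims obtain such a reduction from one additional summand. Define
$$r(\gamma)=\sup\{D_{X^-}/D_X:\ \delta(X)\le\gamma,\ D_X>0\}\le1,$$
where the supremum is over sources of all dimensions.

**Claim 2.** $\sum_{i\ge0}r(2^{-i})<\infty$.

*Proof.* (I) First suppose $\delta(X^+)\le\gamma$. Abbreviate $D=D_X$, $D^{+-}=D_{(X^+)^-}$, and so on. We use the four-variable configuration from the last stage of the proof in [6]. Take four independent copies, with joint side information $J$, and put
$$
T_1=X_1+X_2,\quad T_2=X_1+X_3,\quad T_3=X_2+X_3,\quad \Sigma=X_1+X_2+X_3+X_4 .
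$$
Let $\omega=(X_1+X_4,J_1,J_4)$ and $\omega'=(X_2+X_3,J_2,J_3)$. Then $(X_1,\omega)$ and $(X_2,\omega')$ are independent copies of $X^+$, and $\Omega=(\omega,\omega')$ is equivalent to $(T_3,\Sigma,J)$. We have $H(T_1|\Sigma,J)=m-2D^-+D^{--}$ and $H(T_1|\Omega)=m-D^{+-}$. Thus
$$
\mathcal I:=I(T_1;T_3\mid\Sigma,J)=D^{+-}+D^{--}-2D^-.\tag{4}
$$
By symmetry, the three $T_i$ have equal entropies and equal pairwise mutual informations given $(\Sigma,J)$. So (E2) bounds the average distance between $T_1$ and $T_2$ given $\Omega$ by $3\mathcal I$. By (E1), for each value of $\Omega$ there is a space $A$ of parities such that the distance $e$ from the conditioned $T_1$ to the uniform distribution on $A^\perp$ satisfies $\mathbb Ee\le18\mathcal I$.

Fix a value of $\Omega$, and compute entropies under this conditioning. Put $u=H(AT_1)$ and $\Delta=m-H(T_1)$. By (3), $\Delta=\dim A+2e-2u$. Since $\Delta\ge\dim A-u$, we get $u\le2e$. The variables $X_1,X_2$ are still independent, so $H(AX_1),H(AX_2)\le u$.

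Let $G$ be a space of parities that maximizes $\dim G-2H(GX_1)$, chosen as a function of $\omega$ alone. Comparing it with $0$ and with $A+G$ gives
$$
\dim G\le2\big(m-H(X_1)\big),\qquad \dim A-\dim(A\cap G)\le2u .
$$
Put $v=\dim G-H(GX_2)$. Monotonicity in (F1) gives $\dim(A\cap G)-u\le v$. Hence $\dim A\le3u+v$, and $\Delta\le4e+v$.

Now average over $\Omega$. As $G$ is independent of $(X_2,\omega')$, we have $\mathbb Ev\le\gamma\,\mathbb E\dim G\le2\gamma D^+\le4\gamma D$. Thus $D^{+-}\le72\mathcal I+4\gamma D$. Substituting (4) and using $D^{--}\le D^-\le D^{+-}$,
$$
144D^-\le\tfrac{143}2\big(D^{+-}+D^{--}\big)+4\gamma D\le\big(143\,r(\gamma)+4\gamma\big)D.\tag{5}
$$
The last step uses $\delta(X^-)\le\delta(X^+)\le\gamma$ and $D^++D^-=2D$.

(II) Now suppose only that $\delta(X)\le\delta$. By (F4) there is a $W$ with $\dim W\le2D_X/\gamma$ and $\delta((X|W)^+)\le\gamma$. Use (2), and apply (5) to $X|W$. With $\lambda=143/144$ we obtain
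$$r(\delta)\le\lambda\, r(\gamma)+\gamma+2\delta/\gamma.$$
The numbers $r_j=r(2^{-j^2})$ therefore satisfy $r_{j+1}\le\lambda r_j+2^{-j^2}+2^{-2j}$, so $r_j=O(\lambda^j)$. Since $r$ is non-decreasing, $\sum_ir(2^{-i})\le\sum_j(2j+1)r_j<\infty$. ∎

**Claim 3.** *There is an absolute constant $\gamma^*\in(0,\frac12]$ such that independent sources with $\delta(X),\delta(Z)\le\gamma^*$ satisfy $\delta(X+Z)\le\frac12\delta(X)$.*

*Proof.* Choose an integer $s\ge0$ with $\sum_{i\ge s}r(2^{-i})\le\frac18$, and put $\gamma^*=2^{-s-7}$. By (F1) it suffices to show that $D_{X+Z}\le\delta m/2$ whenever $\delta(X)\le\delta$ and $0<\delta\le\gamma^*$.

Choose $t=2^\ell$ with $2^{-s-5}<t\delta\le2^{-s-4}$. For $0\le j<\ell$ put $\gamma_{2^j}=2^{-s-\lfloor(\ell-1-j)/2\rfloor}$. Then
$$\sum_jr(\gamma_{2^j})\le\tfrac14,\qquad \sum_j2^j/\gamma_{2^j}\le2^{s+1}t.$$
Let $W$ be given by (F4). It has $\dim W\le m/8$, so $D_X(W)\le\delta m/8$.

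Let $Y_1,\dots,Y_t$ be outputs of independent copies of the channel of $X|W$. Let $Y'$ be an output of the channel of $Z|W$, all with the same uniform input $a$. Put $F(u)=I(a;Y_1,\dots,Y_u)$. For $u=2^j<t$, (F2) gives $2F(u)-F(2u)\le r(\gamma_u)F(u)\le r(\gamma_u)\,uF(1)$. Therefore
$$
F(1)-\frac{F(t)}t=\sum_{j<\ell}\frac{2F(2^j)-F(2^{j+1})}{2^{j+1}}\le\frac{F(1)}8\le\frac{\delta m}8 .
$$
The $Y_i$ are independent given $a$, so $\sum_iH(Y_i)-H(Y_1,\dots,Y_t)=tF(1)-F(t)$. Subadditivity of entropy given $Y'$ now yields
$$
t\,I(Y_1;Y')\le I(Y_1,\dots,Y_t;Y')+tF(1)-F(t)\le\gamma^*m+t\delta m/8 .
$$
Here we used $I(Y_1,\dots,Y_t;Y')\le I(a;Y')\le D_Z$. Since $\gamma^*/t\le\delta/4$, we get $I(Y_1;Y')\le3\delta m/8$. Inequality (2) and (F1) complete the proof. ∎

**Claim 4.** *For each $\epsilon>0$ and $0<\mu\le1$ there is an integer $q_0=O_\epsilon(\mu^{-1-\epsilon})$ with the following property. In any dimension and for any integer $\ell\ge1$, a sum of $\ell q_0$ independent sources, each with $\mu(\cdot)\ge\mu$, has $\delta(\cdot)\le2^{-\ell}$.*

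*Proof.* Add the sources in pairs repeatedly. Use the second part of Claim 1 with a parameter $\epsilon'>0$ so small that $2-7\epsilon'\ge2^{1/(1+\epsilon)}$. After at most $1+(1+\epsilon)\log(1/\mu)$ rounds, the lower bound on $\mu(\cdot)$ exceeds $\mu_0$. By the first part, $O_\epsilon(1)$ further rounds raise it to $1-\gamma^*$. So there is a $q_0$ of the stated size such that every sum of $q_0$ sources has $\delta\le\gamma^*$. Add $\ell$ such sums one at a time, using Claim 3. ∎

## V. Main Results

The proofs are in Section VII. The first theorem limits the gain over syndrome decoding.

**Theorem 1.** *For each $\epsilon>0$ there is a $\kappa_\epsilon>0$ such that, for every $L\ge2$, every distribution on $\mathbb F_2^L$ and every function $f$,*
$$
R^{s.c.}(f)\ge\kappa_\epsilon\,\frac{R^{syn}(f)^{1+\epsilon}}{\log L}.
$$

The second shows that the factor $\log L$ is attained.

**Theorem 2.** *Fix $0<\beta<\frac12$. For all large $L$ there is a distribution with full support on $\mathbb F_2^L$ for which every non-constant function $f$ of $(O_1,O_2,O_3)$ satisfies*
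$$
R^{syn}(f)\ge h(\beta),\qquad R^{s.c.}(f)\le\frac{8+o(1)}{\log L}\,\log\frac1{1-2\beta}.
$$

Together they answer our question. Let $\Gamma_L(\mu)$ be the infimum of $R^{s.c.}(f)$ over all distributions on $\mathbb F_2^L$ and all functions with $R^{syn}(f)\ge\mu$. For fixed $\mu\in(0,1)$ and $L\to\infty$,
$$
\kappa_\epsilon\,\mu^{1+\epsilon}\le\Gamma_L(\mu)\log L\le(8+o(1))\log\frac1{1-2h^{-1}(\mu)} .
$$
As $\mu\to0$, the constant on the right has order $\mu/\log(1/\mu)$. Thus Theorem 1 is false with $\epsilon=0$. We do not determine the dependence on $\mu$ beyond $\mu^{1+o(1)}$.

The last theorem concerns what the receiver has to learn. Let $W_f$ be the space of parities that vanish on the periods of $f$, that is, on $\{z:f(o+z)=f(o)\text{ for all }o\}$. This space determines $f$.

**Theorem 3.**

*(a) Suppose $p$ has full support. If $B$ allows $f$ to be computed with block error probability $P_e$, then each $W_fO[i]$ can be estimated from $B\mathbf O$ with error probability at most $2^LP_e/\min_op(o)$. Moreover, $f$ and the linear function $o\mapsto W_fo$ have the same rate $R^{s.c.}$.*

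*(b) Let $f(o)=1$ if $o$ has at least two ones, and $f(o)=0$ otherwise. For all large $L$ there is a distribution, without full support, and a sequence of common matrices that compute $f$ with vanishing block error probability at total rate $Ln/k\le41$. For this distribution, every $W$ that determines $f$ has $H(WO)\ge\frac12\log L$. No non-zero parity can be computed from these matrices with vanishing block error probability.*

### A. Comparison with the rates of [1] and [5]

For every choice of parity check matrix, the lower bound of [1, Theorem 1] is at most $1/(NR^{syn}(f))$. By (1) and Theorem 2, a common linear encoder can exceed it by a factor $\Omega(\log L)$, for fixed $\sigma$ and any $N\ge L$. By Theorem 1, when $R^{syn}(f)$ is bounded away from zero, no common linear encoder exceeds $1/(NR^{syn}(f))$ by more than a factor $O(\log L)$, whatever the signatures.

For linear $f$, the number $R^{syn}(f)$ is the selected-subspace rate of [5], the best general rate for a common matrix that we know of. The converse for that rate assumes that the receiver keeps only the compressed versions of the selected parities. Theorem 2 with $f=O_1$ shows that this assumption matters.

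Theorem 2 compares rates per cell-phone among common matrices. The gain in Theorem 3(b) is in the total rate. It holds against every scheme, including the nested codes of [5], that delivers an $\mathbb F_2$-linear function determining $f$.

For random linear ensembles on matched channels, Sen, Lim and Kim [10] show that better decoders do not improve the computation rate. Our matrices gain by having sparse rows. Khisti, Hern and Narayanan [11] use otherwise discarded outputs with identical linear codes on an erasure MAC. Theorem 3(a) is a vanishing-error counterpart of the role played by reducible functions in linear network computing [12].

On the converse side, the Freiman–Ruzsa theorem was applied to Reed–Muller codes in [8], and the first part of Claim 1 follows that work. The step from subspaces that depend on a conditioning to a single subspace, used in Claims 1 and 2, is also a central issue in [7]. A mixing theorem with logarithmically many summands, for a suitably chosen subset of a given set, appears in [9].

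## VI. Example

The effect is visible with few cell-phones. Let $L=2w+1\ge7$. A hidden bit equals 1 with probability $w^{-10}$, and all cell-phones observe it, except that at most one of them is wrong. The $L+1$ possible fault patterns are equally likely and independent of the bit. Let $f$ be the majority function.

Parts (I) and (II) of the proof of Theorem 3(b), applied to the repetition code, give
$$
R^{syn}(f)\ge\frac{\log(L+1)}L,\qquad R^{s.c.}(f)\le\frac4{L-1}.
$$
For $L=19$ this gives $R^{s.c.}(f)<0.223$ and $R^{syn}(f)>0.227$. For $L=1023$ the ratio of the two rates exceeds $2.49$.

## VII. Proofs

*Proof of Theorem 1.* We may assume $R^{syn}(f)>0$. Fix $0<\mu<R^{syn}(f)$, take $q_0$ from Claim 4, and put
$$\ell=\lceil2\log(q_0L)\rceil+10,\qquad q=\ell q_0.$$
We show that the error probability is bounded away from zero whenever $k\ge(q+1)n$.

(I) *Removing the compressible parities.* Let $W$ minimize $H(WO)-\mu\dim W$. This choice corresponds to the subspace chain of [5]. Comparison with the subspaces of $W$ gives $\mathfrak R(W)\le\mu$, so $W$ does not determine $f$. Fix $o,o'$ in the support with $Wo=Wo'$ and $f(o)\ne f(o')$.

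Comparison with the spaces containing $W$ shows that the source $X=O|W$, on $K=W^\perp$, has $\mu(X)\ge\mu$. Let $(X_i,J_i)$ be its copy at time $i$.

(II) *Disjoint bases.* If some column $b_i$ is zero, the receiver learns nothing about $O[i]$, and the error probability is at least $\min(p(o),p(o'))$. Otherwise, take a minimal non-empty set $E$ of columns with $|E|\ge(q+1)\operatorname{rank}E$. Such a set exists because $k\ge(q+1)n$. By minimality, every $F\subseteq E$ satisfies
$$|E\setminus F|\ge(q+1)(\operatorname{rank}E-\operatorname{rank}F).$$
By Edmonds' theorem [13], this is exactly the condition for $E$ to contain $q+1$ disjoint bases $I_0,\dots,I_q$ of its span. Let $\rho\ge1$ be their size.

Give the receiver $O[i]$ for every $i$ outside these bases, and $J_i$ for every $i$ inside them. Denote the latter collection by $J$. In the coordinates given by $I_0$, what remains of its observation is
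$$
Y=X_{I_0}+\sum_{s=1}^qB_sX_{I_s}\in K^\rho,
$$
where the $B_s$ are invertible $\rho\times\rho$ matrices. By (F5), each $B_sX_{I_s}$ has $\mu(\cdot)\ge\mu$. Claim 4 therefore gives $I(X_{I_0};Y\mid J)\le2^{-\ell}\rho L$. The $X_i$ are independent given $J$, so some $i\in I_0$ has $I(X_i;Y\mid J)\le2^{-\ell}L$.

(III) *Every change at time $i$ is hidden.* Identify $K$ with the $i$-th coordinate of $K^\rho$. Write $Y=X_i+Z$, where the source $Z$, with side information $J_Z=(J_j)_{j\ne i}$, is independent of $(X_i,J_i)$. In this paragraph all entropies are conditioned on all side information. We have shown $H(Z+X_i)-H(Z)\le2^{-\ell}L$. Let $P$ be a sum of $q$ fresh copies of $X_i$. The inequality $H(Z+U+U')-H(Z+U)\le H(Z+U')-H(Z)$ for independent variables [14] gives
$$H(Z+P)-H(Z)\le q2^{-\ell}L.$$
Let $a$ be uniform on $K$ and independent of the rest. Data processing and Claim 4 give
$$H(Z+a)-H(Z+P)=I(a;Z+P+a)\le D_P\le2^{-\ell}L.$$

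Adding these bounds and using $\ell+1\le2^{\ell/2}$,
$$
I(a;Z+a,J_Z)\le(q+1)L2^{-\ell}\le q_0L2^{-\ell/2}\le\tfrac1{32}.
$$
For $z\in K$ let $\nu_z$ be the distribution of $(Z+z,J_Z)$, and let $\bar\nu$ be the average of the $\nu_z$. By translation symmetry, every divergence $D(\nu_z\|\bar\nu)$ equals the mutual information above. By Pinsker's inequality, any two $\nu_z$ are within total variation distance $\frac14$.

The values $o$ and $o'$ give the same $J_i$. So the receiver's observations under $O[i]=o$ and $O[i]=o'$ are within distance $\frac14$, and it errs on $f(O[i])$ with probability at least $\frac34\min(p(o),p(o'))$.

Hence $R^{s.c.}(f)\ge1/(q+1)$. Finally, $q+1=O(q_0\log(q_0L))=O_\epsilon(\mu^{-1-2\epsilon}\log L)$. Let $\mu$ tend to $R^{syn}(f)$ and rename $\epsilon$. ∎

*Proof of Theorem 2.* For an integer $w\ge2$ put
$$Q=8w^6,\qquad \tau=(1-2\beta)^w,\qquad M=\lceil2\tau^{-2}\ln(256w^9)\rceil .$$
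Choose the largest $w$ with $3+QM\le L$. Then $\log L=(2+o(1))\,w\log\frac1{1-2\beta}$.

Let $S$ be uniform on $\{0,\dots,Q-1\}$, and let $O_1,O_2,O_3$ be its last three binary digits. For each label $s$, let $M$ cell-phones observe the indicator of $S=s$ plus a noise bit. Any remaining cell-phones observe a noise bit alone. All noise bits are Bernoulli$(\beta)$, independent of each other and of $S$. The distribution has full support.

(I) *The syndrome rate.* Given $W\ne0$, let $W_1$ consist of its parities that involve only $O_1,O_2,O_3$. Given $S$, the variable $WO$ is equivalent to $\dim W-\dim W_1$ linearly independent parities of the noise bits. By (F5),
$$
H(WO)\ge H(W_1O)+H(WO\mid S)\ge\dim W_1+h(\beta)(\dim W-\dim W_1).
$$
So $\mathfrak R(W)\ge H(WO)/\dim W\ge h(\beta)$.

(II) *The code.* Split time into squares of $w^2$ instants, and let $B$ contain the row sums and column sums of each square. These rows have rate $2/w$. For a given line of a square and a label $s$, each cell-phone in the group of $s$ reports the number of occurrences of $s$ on that line, modulo 2. The reports are wrong independently, each with probability $(1-\tau)/2$.

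By Hoeffding's inequality, the probability that any of the $2wQ$ majority votes in a square fails is at most $2wQe^{-M\tau^2/2}\le1/(16w^2)$. The probability that the square contains a repeated label is at most $w^4/(2Q)=1/(16w^2)$. If neither happens, the receiver finds the row and column of every label in the square. By the law of large numbers, its estimates of $O_1,O_2,O_3$ are wrong in at most $k/(4w^2)$ positions, with probability tending to one.

Append to $B$ a parity check matrix of a code of length $k$ and minimum distance greater than $k/(2w^2)$. By the Gilbert–Varshamov bound, this costs rate at most $h(1/(2w^2))\le2/w$. The new rows give the syndromes of the three error patterns, so the receiver corrects them. Thus $R^{s.c.}(f)\le4/w$. ∎

*Proof of Theorem 3(a).* Fix $i$, and let $\nu_o$ be the distribution of $B\mathbf O$ given $O[i]=o$. It is the translate of a fixed distribution by the matrix $b_io$, with $o$ written as a row. So the overlap $\sum_y\min(\nu_o(y),\nu_{o'}(y))$ depends only on $o+o'$.

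If $o+o'$ is not a period of $f$, some pair with the same sum has two different values of $f$. The overlap is then at most $P_e/\min p$. Given $O[i]=o$, the maximum likelihood estimate of $O[i]$ equals $o'$ with probability at most this overlap. A union bound over $o'$ proves the first statement.

If $P_e\to0$, Markov's inequality shows that the fraction of wrong estimates of $W_fO[i]$ tends to zero in probability. Rows of arbitrarily small rate correct them, as in the previous proof. So the rate for $W_f$ is at most $R^{s.c.}(f)$. The reverse inequality holds because $W_f$ determines $f$. ∎

*Proof of Theorem 3(b).* Let $w\ge3$, and let $\mathcal C$ be a non-zero binary linear code of length $L$ and minimum distance greater than $2w$. Put $O=S+Z$, with $S$ and $Z$ independent. The vector $Z$ is uniform on $\{0,e_1,\dots,e_L\}$, where the $e_j$ are the unit vectors. The vector $S$ is zero with probability $1-w^{-10}$, and is otherwise uniform on $\mathcal C\setminus\{0\}$. Write $\mathbf S$ and $\mathbf Z$ for the matrices of $k$ samples.

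(I) *Entropy of parities.* If $\dim W=d$, then $WZ$ takes at least $d+1$ values, each with probability at least $1/(L+1)$. By concavity of entropy,
$$
H(WZ)\ge\frac d{L+1}\log(L+1)+\frac{L+1-d}{L+1}\log\frac{L+1}{L+1-d}.
$$
The right side is concave in $d$, vanishes at $d=0$, and equals $\log(L+1)$ at $d=L$. Hence
$$
H(WO)\ge H(WZ)\ge\frac{\dim W}L\log(L+1).\tag{6}
$$

(II) *Recovering $S$ at rate $2/w$.* For every $g\ge3$ there is a $w$-regular graph of girth at least $g$ with $k\le w^{2g}$ edges [15]. Let $B$ be its vertex-edge incidence matrix, so that $n/k=2/w$. Each row of $B\mathbf O$ is a codeword of $\mathcal C$ plus at most $w$ errors. The receiver therefore finds $B\mathbf S$ exactly.

It then estimates each column of $\mathbf S$ by a vector of least weight with the right syndrome. We use the standard analysis of cycle codes (see [16]). If the estimate is wrong, its difference from the true column is an edge-disjoint union of cycles. On one of these cycles, at least half the entries of the true column are ones. There are at most $kw^j$ cycles of length $j$, so the total error probability is at most
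$$
L\sum_{j\ge g}kw^j2^jw^{-5j}\le2Lw^{-g}.
$$
This tends to zero as $g\to\infty$.

(III) *The threshold function.* Take $w=\lfloor L/20\rfloor$. Since $h(1/10)<\frac12$, the Gilbert–Varshamov bound provides $\mathcal C$ with $\dim\mathcal C\ge L/2$. We have $f(O)=1$ exactly when $S\ne0$. So $f$ is computed at total rate $2L/w$, which is at most 41 for large $L$.

The support contains $0$, where $f=0$, and all non-zero codewords, where $f=1$. If $W$ determines $f$, it follows that $W^\perp\cap\mathcal C=\{0\}$, so $\dim W\ge L/2$. By (6), $H(WO)\ge\frac12\log L$.

(IV) *No parity is decodable.* Suppose a non-zero parity $\chi$ could be computed from $B\mathbf O$ with vanishing block error probability. By simulating $\mathbf S$, one could then compute $\chi(Z[i])$, for all $i$, from $B\mathbf Z$.

The $L+1$ values of $Z$ are affinely independent, so every permutation $\phi$ of them extends to an affine map. Applying $\phi$ to each row of $\mathbf Z$ preserves its distribution, and $B\phi(\mathbf Z)$ is a function of $B\mathbf Z$. Thus each of the finitely many functions $\chi\circ\phi$ could be computed too. These functions separate the values of $Z$. So $\mathbf Z$ could be recovered from $41k$ bits with vanishing error probability, which is impossible when $\log(L+1)>41$. ∎
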